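# Optimal Clean Error under Instance-Dependent Label Noise: A Pairwise Sieve Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2021) decouple the expected confidence-regularized loss and deduce that their sample sieve, CORES², tolerates instance-dependent label noise. The guarantee needs unlimited data, a model that fits the clean labels exactly, and a regularization weight in an interval that can be empty. We propose *PACES (PAirwise ConfidencE Sieve)*, which compares two classifiers only on the examples where both are confident, and prove a decoupling theorem for its clean error that needs none of these conditions. In this theorem, the region that a model leaves undecided enters with a coefficient arbitrarily close to one, however heavy the noise. Without using any noise rates, PACES attains the minimax clean error for Hölder decision boundaries, for every smoothness and every noise profile. With entropy exponent $r$ and Tsybakov exponent $\alpha$, this error is $N^{-\alpha/(2+\alpha+\alpha r)}$. For $r>1$, we show that CORES² and empirical risk minimization can have the polynomially larger error $N^{-\alpha/(1+r+\alpha+\alpha r)}$.

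## 1 Introduction

Annotators err more often on some instances than on others, and these instance-wise error rates are rarely available. Cheng et al. (2021) address this with a confidence regularizer and a sample sieve. Their main theorem (Theorem 3) splits the expected regularized loss into a clean term and two terms caused by noise. Their Theorem 4 concludes that the clean labeling minimizes this loss, provided that the clean label is the most likely annotation and the weight $\beta$ lies in an interval determined by the noise.

With finitely many examples, a rich model can only be learned to some resolution, and noise amplifies the resulting approximation error. A mistake on a reliably annotated instance costs about $1$ in expected loss. A mistake on an instance whose clean label leads by a probability gap $\gamma$ may cost only $\gamma$. A loss minimizer will therefore accept $1/\gamma$ mistakes of the second kind to improve its fit by one example.

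The same effect appears in the classical rates. For bracketing entropy $u^{-r}$ and Tsybakov exponent $\alpha$, Mammen & Tsybakov (1999) bound the clean error of empirical risk minimization (ERM) by $N^{-\alpha/(2+\alpha+\alpha r)}$ when $r<1$, and this is optimal. For $r>1$, which is the usual case in high dimension, their bound is only $N^{-\alpha/(1+r+\alpha+\alpha r)}$. To our knowledge, the faster rate has been obtained for $r>1$ only under further assumptions on the noise.

Our contributions are as follows.

1) We prove a finite-sample decoupling of the clean error (Theorems 1 and 2). It holds for any number of classes under the two assumptions of Cheng et al., with no condition linking a tuning parameter to the noise.
2) We determine the minimax clean error for Hölder boundaries under every noise profile, up to constants. Knowing the noise rates does not improve it (Corollary 1 and Theorem 3).
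3) We show that CORES² and ERM miss this rate by a power of $N$ when $r>1$ (Theorem 4).
4) We show that if the class only has small covers, instead of small brackets, then not knowing the noise rates costs a power of $N$ (Theorem 5).

**Other related works.** Symmetric and asymmetric losses are robust at the population level without an interval condition (Ghosh et al., 2017; Zhou et al., 2021). Zhu et al. (2024) show that ERM is nearly minimax under instance-dependent noise for classes of finite Natarajan dimension. Our pairwise comparisons descend from the estimators of Le Cam (1973) and Birgé (2006). Appendix A gives further credits.

## 2 PACES: PAirwise ConfidencE Sieve

The examples $(x_n,y_n,\tilde y_n)$, $n\in[N]$, are independent copies of $(X,Y,\widetilde Y)$, with labels in $[K]$ and feature distribution $\mathcal D_X$. The learner sees only $(x_n,\tilde y_n)$. The noise rates $T_{ij}(X):=\mathbb P(\widetilde Y=j\mid Y=i,X)$ are unknown. A sieve outputs $v_n\in\{0,1\}$, and it *misjudges* example $n$ if $v_n\ne\mathbb 1(\tilde y_n=y_n)$. A randomized classifier $p$ predicts $j$ at $x$ with probability $p_x[j]$.

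### 2.1 Confidence and Abstention

A *candidate* is a map $g:\mathcal X\to[K]\cup\{\bot\}$, where $\bot$ means that $g$ abstains. For example, a network gives a candidate that abstains when its two largest scores are close.

Fix $\delta\in(0,1/3]$, a finite dictionary $\mathcal G$ of candidates, and complexities $\kappa(g)$ such that
$$\sum_{g\in\mathcal G}e^{-\kappa(g)}\le\delta. \tag{1}$$
One choice is $\kappa(g)=\ln(|\mathcal G|/\delta)$. Two candidates *conflict* on
$$C(f,g):=\{x: f(x)\ne\bot,\ g(x)\ne\bot,\ f(x)\ne g(x)\}.$$
Let $m(f,g)$ be the number of training examples in this set. The advantage of $g$ over $f$ is
$$S(g,f):=\sum_{n:\,x_n\in C(f,g)}\big[\mathbb 1(\tilde y_n=g(x_n))-\mathbb 1(\tilde y_n=f(x_n))\big].$$

**Why compare in pairs?** An additive loss must put a price on abstaining, and the neutral price depends on the unknown noise rate. A pairwise comparison can leave such examples out. If $g$ is right whenever it answers, it is right on all of $C(f,g)$, so no rival beats it in expectation.

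### 2.2 Pairwise Sample Sieve

The sieve takes a weight $\eta\in(0,1]$ and the empirical distribution $Q$ of the features to be labeled. Write
$$a_Q(g):=Q(g=\bot),\qquad \mathrm{dis}_Q(p,g):=\int_{g\ne\bot}\big(1-p_x[g(x)]\big)\,dQ,\qquad \tau_g(m):=\sqrt{2m\kappa(g)}.$$

> **Pairwise Confidence Sieve**
>
> - **Compare.** For each $f$, compute
> $$\rho(f):=\max_{g\in\mathcal G}\big[S(g,f)-\tau_f(m(f,g))-\tau_g(m(f,g))\big],\qquad \zeta_f(m):=\rho(f)+2\tau_f(m)+\kappa(f).$$
> - **Charge.** Say that $g$ is *charged against* $f$ if $\zeta_g(m)\ge\zeta_f(m)$ at $m=m(f,g)$. Set
> $$e_Q(g):=\max\{Q(C(f,g)): g\text{ is charged against }f\}.$$
> - **Merge.** On the support of $Q$, solve the linear program
> $$\hat p\in\arg\min_p\ \max_{g\in\mathcal G}\Big[\mathrm{dis}_Q(p,g)-\eta\,a_Q(g)-\frac3\eta\,e_Q(g)\Big]. \tag{2}$$
> - **Sieve.** When $Q$ consists of the training features, draw $\hat y_n\sim\hat p_{x_n}$ and set $v_n:=\mathbb 1(\tilde y_n=\hat y_n)$.

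The quantity $\rho(f)$ measures the evidence against $f$ beyond chance. Taking $g=f$ shows that $\rho(f)\ge0$. Every conflict is charged to the more doubtful candidate, and (2) requires $\hat p$ to follow those candidates that abstain rarely and carry small charges. Ties in (2) are broken measurably, without regard to the order of the points in $Q$.

## 3 Theoretical Guarantees of PACES

We use the two assumptions of Cheng et al. (2021), in the following form.

**Assumption 1.** The clean label is a function of the feature: $Y=y(X)$.

**Assumption 2.** Let $\Delta(x,j):=T_{y(x)y(x)}(x)-T_{y(x)j}(x)$. The gap $\gamma(x):=\min_{j\ne y(x)}\Delta(x,j)$ is positive.

**Scope of the assumptions.** No uniform lower bound on the gap is needed. Assumption 1 can be dropped if the clean Bayes label is the most likely noisy label. Let $y(x)$ be that label and define $\Delta$ from $\mathbb P(\widetilde Y=\cdot\mid X=x)$. The same proofs then bound the disagreement with $y$, and hence the excess clean risk.

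### 3.1 Decoupling the Clean Error

For a distribution $Q$ on features, define
$$\mathrm{err}_Q(p):=\int(1-p_x[y(x)])\,dQ,\qquad \Phi_Q(\gamma):=Q(\gamma(x)<\gamma),\qquad R_Q(g):=\int_{g\ne\bot}\Delta(x,g(x))\,dQ.$$
These are the clean error, the noise profile, and the weighted mass of confident mistakes. A subscript $N$ means that $Q$ is the empirical distribution of the training features. No subscript means $Q=\mathcal D_X$.

**Theorem 1 (Main Theorem: Decoupling the Clean Error).** *Fix $x_1,\dots,x_N$, on which the dictionary may depend. With probability at least $1-\delta$ over the noisy labels, for all $g\in\mathcal G$ and all $\gamma\in(0,1]$,*
$$\mathrm{err}_N(\hat p)\le\overbrace{(1+\eta)\,a_N(g)}^{\text{Term-1}}+\overbrace{\frac7\eta\,\Phi_N(\gamma)}^{\text{Term-2}}+\overbrace{\frac1\eta\Big(\frac{19R_N(g)}{\gamma}+\frac{102\,\kappa(g)}{N\gamma^2}\Big)}^{\text{Term-3}}. \tag{3}$$
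*The fraction of misjudged examples, averaged over the draws $\hat y_n$, is at most $\mathrm{err}_N(\hat p)$.*

The proof is in Appendix B.1. **Term-1** is the part of the data that $g$ leaves undecided, and it does not involve the noise. **Term-2** counts the instances with nearly uninformative annotations. **Term-3** contains everything that the noise amplifies, namely confident mistakes and complexity.

If $y\in\mathcal G$ for a fixed dictionary, the optimized bound tends to zero almost surely under Assumptions 1 and 2 alone. This covers cases in which no $\beta$ is admissible for CORES² (Appendix C.1). If $g$ never abstains, (3) has the usual form of an ERM bound. The improvement is that an approximation error declared by abstaining costs $1+\eta$ instead of order $1/\gamma$. No coefficient below $1$ is possible (Appendix C.2).

**Application to score functions.** Take any class of maps $\mathcal X\to\mathbb R^K$, such as neural networks, and cover it at radius $u$ in the maximum norm on the training features. Let each center answer only when its top score leads by more than $2u$. Suppose some member of the class classifies the clean data correctly. Its nearest center then has $R_N=0$ and abstains only where that member has margin at most $4u$. Term-1 becomes the margin error familiar from bounds for clean data (Bartlett, 1998).

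### 3.2 Predicting on New Examples

To classify a new point $x$, run PACES with $Q$ uniform on $x$ and $N-1$ independent unlabeled features. These can be obtained by setting aside half of the data. We regard them as internal randomness of the resulting classifier $\bar p$.

**Theorem 2.** *Suppose $\mathcal G$ and $\kappa$ do not depend on the data. For each $g\in\mathcal G$ and $\gamma\in(0,1]$, with probability at least $1-\delta$,*
$$\mathrm{err}(\bar p)\le(1+\eta)\,a(g)+\frac C\eta\Big(\Phi(\gamma)+\frac{R(g)}\gamma+\frac{\kappa(g)}{N\gamma^2}\Big),$$
*where $C$ is a universal constant.*

See Appendix B.2. PACES uses neither $g$ nor $\gamma$, so both may be chosen to optimize the bound.

### 3.3 Optimal Rates for Every Noise Profile

Let $\bar\Phi:(0,1]\to[0,1]$ be any nondecreasing function, let $r>0$, and define
$$\varepsilon_N:=\inf_{0<\gamma\le1}\max\big\{\bar\Phi(\gamma),\ (N\gamma^2)^{-1/(1+r)}\big\}.$$
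For the Tsybakov profile $\bar\Phi(\gamma)=\gamma^\alpha$, this is $N^{-\alpha/(2+\alpha+\alpha r)}$.

**Corollary 1.** *Let $\mathcal G_0,\mathcal G_1,\dots$ be fixed dictionaries with $\ln|\mathcal G_j|\le A2^{jr}$. Suppose that each $\mathcal G_j$ contains a candidate with $R(g)=0$ and $a(g)\le A2^{-j}$, and that $\Phi\le\bar\Phi$. Run PACES with $\eta=1$ on the disjoint union of the $\mathcal G_j$, $j\le\log_2N$, with $\kappa=\ln(2^{j+1}|\mathcal G_j|/\delta)$ on $\mathcal G_j$. With probability at least $1-3\delta$,*
$$\max\{\mathrm{err}_N(\hat p),\ \mathrm{err}(\bar p)\}\le C_{A,r}\ln(1/\delta)\,\varepsilon_N.$$

For $K=2$, such dictionaries exist whenever $y$ belongs to a class with $L_1(\mathcal D_X)$ bracketing entropy $O(u^{-r})$: a bracket answers where its two ends agree.

**Hölder boundaries.** Let $\mathcal X=[0,1]^d$ with $d\ge2$, and write $x=(x',x_d)$. For $s>0$, let $\Sigma_s$ consist of the functions $b:[0,1]^{d-1}\to[0,1]$ with $s$-Hölder norm at most one. Put $r=(d-1)/s$. Let $h_b(x)=1$ if $x_d\le b(x')$, and $h_b(x)=2$ otherwise.

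Fix $L\ge4$. Let $\mathcal P(s,\bar\Phi)$ be the set of binary problems in which $y=h_b$ for some $b\in\Sigma_s$, the feature density is at most $L$, and $\Phi\le\bar\Phi$.

By the Kolmogorov–Tikhomirov theorem, $\Sigma_s$ has a sup-norm $u$-net of log-cardinality $O(u^{-r})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). For each net point $b$, take the candidate that abstains when $|x_d-b(x')|\le u$ and otherwise equals $h_b$. The candidate nearest to the true boundary never errs and has $a(g)\le2Lu$. Corollary 1 therefore applies to all of $\mathcal P(s,\bar\Phi)$, with a dictionary that depends on neither the noise nor $\mathcal D_X$. The resulting rate is optimal.

**Theorem 3.** *There is $c>0$, depending only on $s$ and $d$, with the following property. For every $N$, every $\bar\Phi$, and every learner, some problem in $\mathcal P(s,\bar\Phi)$ gives clean error at least $c\,\varepsilon_N$ with probability at least $1/7$. This holds even if the learner knows $\mathcal D_X$ and $T(\cdot)$.*

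The proofs are in Appendices B.3 and B.4.

## 4 Comparisons

**CORES² and ERM.** CORES² minimizes $\ell(f(x_n),\tilde y_n)-\beta\sum_j\hat\pi_j\,\ell(f(x_n),j)$ summed over the retained examples, which initially are all examples. Here $\ell$ is the cross-entropy with the stabilized logarithm $\ln(\cdot+10^{-8})$, and $\hat\pi$ lists the label frequencies of the noisy dataset. It then retains the examples whose cross-entropy is below its average over the $K$ labels, and repeats.

**Theorem 4.** *Let $r>1$, $\bar\Phi(\gamma)=\gamma^\alpha$ with $\alpha>0$, and fix $\beta\ge0$. Run CORES² with exact minimization over the confident classifiers $\{h_b:b\in\Sigma_s\}$. There are $c>0$ and a sequence of problems in $\mathcal P(s,\bar\Phi)$ such that, with probability tending to one, every iterate has clean error at least*
$$c\,N^{-\alpha/(1+r+\alpha+\alpha r)}.$$
*The same holds for 0–1 ERM over this class. For $\beta\ge1$, these problems satisfy all hypotheses of Theorem 4 of Cheng et al. (2021).*

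For example, take Lipschitz boundaries with $d=10$ and $\alpha=1$. The error of PACES is $O(N^{-1/12})$, while the worst-case error of CORES² is $\Omega(N^{-1/20})$.

**Learners that know the noise rates.** Corollary 1 uses approximations that abstain rather than err. Ordinary covers cannot replace them.

**Theorem 5.** *Fix $r>1$ and $\alpha>0$. Consider binary problems with $T_{12}(x)=T_{21}(x)$ and $\Phi(\gamma)\le\gamma^\alpha$. Suppose $\mathcal D_X$ is known, and $y$ lies in a known class whose $L_1(\mathcal D_X)$ covering numbers satisfy $\ln\mathcal N(u)\le u^{-r}$ for $u\in(0,1]$.*

*(a) If $T(\cdot)$ is known, clean error $O(N^{-\alpha/(2+\alpha+\alpha r)})$ is attainable at any fixed confidence.*

*(b) For every integer $k\ge1$ and all large $N$, there are such a class and such a $\mathcal D_X$ for which every learner that is not given $T(\cdot)$ has, on some problem and with probability at least $1/4$, clean error at least*
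$$\tfrac14N^{-(1+1/k)\alpha/(1+r+\alpha+\alpha r)}.$$

For large $k$, the bound in (b) exceeds the bound in (a) by a power of $N$. The proofs are in Appendices B.5 and B.6.

## 5 Conclusions

Comparing classifiers only where both are confident separates approximation error from label noise. This gives a finite-sample decoupling theorem, and optimal clean error in a regime where CORES² and ERM fall short. The results are statistical. PACES runs in time polynomial in $N$, $K$ and $|\mathcal G|$, but the dictionaries above are exponentially large. Finding an efficient version remains open.

# Appendix

Section A discusses earlier work, Section B contains the proofs, and Section C supports two remarks from Section 3.1.

## A Full Version of Related Works

*Rates.* Under our assumptions, the clean error is the measure of disagreement with the Bayes rule of the noisy distribution. Mammen & Tsybakov (1999) study this quantity in a two-sample model. Tsybakov (2004) and Massart & Nédélec (2006) treat bracketing exponents $r<1$. For larger $r$, minimization over a net reaches the faster rate under an additional condition on the net's *excess risk*, such as a two-sided margin condition (Mammen & Tsybakov, 1999; Audibert, 2004). A two-sided condition requires labels near the boundary to be noisy, and we make no such requirement. Han (2021) proves optimality of ERM for large classes when the gap is bounded below by a constant. This is consistent with Theorem 4, where the gap shrinks with $N$. The recent results of Hanneke et al. (2026) and Li et al. (2026) concern excess risk for classes of finite combinatorial dimension.

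*Techniques.* Judging a candidate by its largest lost comparison follows Birgé (2006). Our candidates are partial concepts in the sense of Alon et al. (2021). Bousquet & Zhivotovskiy (2021) obtain fast rates from abstention at a fixed price. The use of the minimax theorem to improve an approximation factor follows Bousquet et al. (2019). Theorem 3 uses the standard Assouad construction for boundaries, and Theorem 5(b) uses moment matching as in Lepski et al. (1999).

## B Proof for Theorems

We begin with the main theorem. We will use two Chernoff bounds. If $V$ is a sum of independent variables in $[0,b]$, then $\mathbb Ee^{V/b}\le e^{2\mathbb EV/b}$ and $\mathbb Ee^{-V/b}\le e^{-\mathbb EV/(2b)}$. Hence each of
$$V\le2\,\mathbb EV+bt,\qquad \mathbb EV\le2(V+bt) \tag{4}$$
holds with probability at least $1-e^{-t}$.

### B.1 Proof for Theorem 1

Expectations of $S$ are conditional on the features. Let $E$ be the event that, for all $f,g\in\mathcal G$ and $m=m(f,g)$,
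$$|S(g,f)-\mathbb ES(g,f)|\le\tau_f(m)+\tau_g(m).$$
The variable $S(g,f)$ is a sum of $m$ independent terms in $[-1,1]$, and $(\tau_f+\tau_g)^2\ge2m(\kappa(f)+\kappa(g))$. By Hoeffding's inequality, the upper deviation has probability at most $e^{-\kappa(f)-\kappa(g)}$. Since $S(f,g)=-S(g,f)$, a union bound over ordered pairs covers both directions. By (1), $\mathbb P(E)\ge1-\delta^2$.

**Lemma 1.** *On $E$, suppose $g$ is charged against $f$, and let $m=m(f,g)$. For every $\gamma\in(0,1]$,*
$$m\le2N\Phi_N(\gamma)+\frac{6NR_N(g)}\gamma+\frac{34\kappa(g)}{\gamma^2},\qquad \kappa(f)\le NR_N(g)+m+3\kappa(g).$$

*Proof.* Write $W=NR_N(g)$. For every pair of candidates,
$$\mathbb ES(g,f)=\sum_{n:\,x_n\in C(f,g)}\big[\Delta(x_n,f(x_n))-\Delta(x_n,g(x_n))\big]. \tag{5}$$
Since $\Delta\ge0$, this gives $\mathbb ES(f',g)\le W$ for every $f'$. Thus $\rho(g)\le W$ on $E$.

Using $E$, then the definition of $\rho(f)$, and then $\zeta_f(m)\le\zeta_g(m)$, we get
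$$\mathbb ES(g,f)\le\rho(f)+2\tau_f(m)+2\tau_g(m)\le\zeta_g(m)+2\tau_g(m)\le W+4\tau_g(m)+\kappa(g).$$
At a point of conflict, at least one candidate is wrong. The two values of $\Delta$ in (5) therefore sum to at least $\gamma(x_n)$, so
$$\mathbb ES(g,f)\ge\sum_{n:\,x_n\in C(f,g)}\gamma(x_n)-2W\ge\gamma\,\big(m-N\Phi_N(\gamma)\big)-2W.$$
Combine the last two displays and use $4\tau_g(m)\le\gamma m/2+16\kappa(g)/\gamma$. Solving for $m$ proves the first claim.

For the second, $\kappa(f)\le\zeta_f(m)\le\zeta_g(m)\le W+2\tau_g(m)+\kappa(g)$, and $2\tau_g(m)\le m+2\kappa(g)$. ∎

**Lemma 2.** *For every dataset and every finitely supported $Q$, the optimal value of (2) is at most zero.*

*Proof.* The objective is affine in $p$, which ranges over a finite product of simplices. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\mathcal G$, a classifier $p$ with
$$\mathbb E_{g\sim\mu}\,\mathrm{dis}_Q(p,g)\le\eta\,\mathbb E_{g\sim\mu}\,a_Q(g)+\frac3\eta\,\mathbb E_{g\sim\mu}\,e_Q(g). \tag{6}$$
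Fix $x$ and let $\mu_j=\mu\{g:g(x)=j\}$ for $j\in[K]$. Let $p$ predict a label maximizing $\mu_j$. Put $z=\sum_j\mu_j$ and $q=z-\max_j\mu_j$. A candidate drawn from $\mu$ abstains at $x$ with probability $1-z$, and answers differently from $p$ with probability $q$.

Two independent candidates conflict at $x$ with probability
$$\chi=z^2-\sum_j\mu_j^2\ge zq\ge q^2.$$
Since $q\le\eta+q^2/(4\eta)$,
$$q=zq+(1-z)q\le\eta(1-z)+\Big(1+\frac1{4\eta}\Big)\chi. \tag{7}$$
In every pair, at least one candidate is charged against the other. Hence $Q(C(f,g))\le e_Q(f)+e_Q(g)$, and $\int\chi\,dQ\le2\,\mathbb E_\mu e_Q(g)$. Integrating (7) and using $2+1/(2\eta)\le3/\eta$ gives (6). ∎

*Proof of Theorem 1.* Split the features according to whether $g$ abstains, is wrong, or is right. The set where $g$ is wrong has $Q$-mass at most $\Phi_Q(\gamma)+R_Q(g)/\gamma$. The error of $\hat p$ on the set where $g$ is right is at most $\mathrm{dis}_Q(\hat p,g)$. By Lemma 2,
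$$\mathrm{err}_Q(\hat p)\le(1+\eta)\,a_Q(g)+\Phi_Q(\gamma)+\frac{R_Q(g)}\gamma+\frac3\eta\,e_Q(g). \tag{8}$$
For the training features, $Q(C(f,g))=m(f,g)/N$. Substituting Lemma 1 into (8) gives (3). Finally, example $n$ is judged correctly whenever $\hat y_n=y_n$. ∎

### B.2 Proof for Theorem 2

Fix $g$ and $\gamma$, and put
$$B:=N\Phi_N(\gamma)+NR_N(g)/\gamma+\kappa(g)/\gamma^2.$$
Its first two terms form a sum of independent variables in $[0,2/\gamma]$. By (4) with $t=2\kappa(g)$, with probability at least $1-\delta^2$,
$$B\le2N\Phi(\gamma)+2NR(g)/\gamma+5\kappa(g)/\gamma^2. \tag{9}$$
By (4), (1) and a union bound, with probability at least $1-\delta^2$,
$$N\,\mathcal D_X(C(f,g))\le2\big(m(f,g)+\kappa(f)+\kappa(g)\big)\quad\text{for all }f. \tag{10}$$
Condition on a labeled sample satisfying $E$, (9) and (10). Such samples have probability at least $1-3\delta^2\ge1-\delta$.

The set $\mathcal F$ of candidates against which $g$ is charged depends only on the labeled sample. By Lemma 1, each $f\in\mathcal F$ has $m(f,g)\le34B$ and $\kappa(f)\le37B$. Thus $|\mathcal F|\le e^{37B}$ by (1), and $N\mathcal D_X(C(f,g))\le144B$ by (10).

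Let $Q$ be the empirical distribution of the test point and the $N-1$ unlabeled features. By Jensen's inequality,
$$\mathbb E[Ne_Q(g)]\le\ln\sum_{f\in\mathcal F}\mathbb E\,e^{NQ(C(f,g))}\le37B+288B.$$
These $N$ points are exchangeable, and $\hat p$ does not depend on their order. Hence $\mathrm{err}(\bar p)=\mathbb E\,\mathrm{err}_Q(\hat p)$. Take expectations in (8) and apply (9). ∎

### B.3 Proof for Corollary 1

We have $1/N\le\varepsilon_N\le1$. Choose $j$ with $\varepsilon_N\le2^{-j}<2\varepsilon_N$, and choose $\gamma$ so that $\bar\Phi(\gamma)$ and $(N\gamma^2)^{-1/(1+r)}$ are both at most $2\varepsilon_N$. The promised $g\in\mathcal G_j$ satisfies $R(g)=0$, $a(g)\le2A\varepsilon_N$, and
$$\frac{\kappa(g)}{N\gamma^2}\le C_{A,r}\ln(1/\delta)\,\varepsilon_N^{-r}(2\varepsilon_N)^{1+r}.$$
Theorem 2 now bounds $\mathrm{err}(\bar p)$.

Almost surely $R_N(g)=0$. By (4), with probability at least $1-\delta$,
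$$a_N(g)+\Phi_N(\gamma)\le2a(g)+2\Phi(\gamma)+2\ln(1/\delta)/N.$$
Theorem 1 then bounds $\mathrm{err}_N(\hat p)$. ∎

### B.4 Proof for Theorem 3

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^{d-1}$ and $0\le\varphi\le1/8$. If $\varphi$ is scaled down enough, then for every integer $q\ge1$ all the functions
$$b_\omega(x')=\tfrac12+q^{-s}\sum_{i\in\{0,\dots,q-1\}^{d-1}}\omega_i\,\varphi(qx'-i),\qquad\omega_i\in\{0,1\},$$
belong to $\Sigma_s$. The bit $\omega_i$ determines the label on the cell
$$B_i=\{x:\tfrac12<x_d\le\tfrac12+q^{-s}\varphi(qx'-i)\}.$$
Let $c_0=\int\varphi\le1/8$. Each cell has volume $v=c_0q^{-s(1+r)}$, and their total volume is $w=c_0q^{-s}$.

Take $X$ uniform and $q=\lceil(2/\varepsilon_N)^{1/s}\rceil$, so that $2^{-s-1}\varepsilon_N\le q^{-s}\le\varepsilon_N/2$. Define $\gamma_*$ by $N\gamma_*^2=(2/\varepsilon_N)^{1+r}$, and let $\gamma=\min\{\gamma_*,1\}$. Flip either label with probability $(1-\gamma)/2$ on the cells, and nowhere else. Neither $\mathcal D_X$ nor $T$ depends on $\omega$.

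If $\gamma<1$, the definition of $\varepsilon_N$ forces $\bar\Phi(\gamma)\ge\varepsilon_N\ge w$. If $\gamma=1$, there is no noise. In both cases $\Phi\le\bar\Phi$.

Changing one bit gives two single-example laws with Hellinger affinity $1-v+v\sqrt{1-\gamma^2}\ge1-v\gamma^2$. The laws of the samples are therefore within total variation $\sqrt{2Nv\gamma^2}\le\sqrt{2c_0}\le1/2$. The errors of any classifier on $B_i$ under the two values of $\omega_i$ sum to $v$. For uniform $\omega$, the expected error on each cell is thus at least $v/4$.

Some $\omega$ therefore has expected error at least $w/4$ on the cells. This error is at most $w$, so it is at least $w/8$ with probability at least $1/7$. ∎

### B.5 Proof for Theorem 4

**The problem.** Put $V=N^{r/(1+r)}$. Since $r>1$, we have $\sqrt N=o(V)$. By equicontinuity, there is a fixed cube $I\subset[0,1]^{d-1}$ on which every $b\in\Sigma_s$ oscillates by at most $1/8$. Let the clean boundary be the constant $1/8$. The features lie in three regions.

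- $B$ is the union of the cells of Appendix B.4 that lie over $I$, with $q=\lceil N^{1/(s(1+r))}\rceil$. The density is $1$ and the flip probability is $1/4$. There are $\Theta(V)$ cells, each of mass $\Theta(1/N)$.
- $H=I\times(1/4,3/8]$ carries mass $\varepsilon=\gamma^\alpha$, spread uniformly, with flip probability $(1-\gamma)/2$. The value $\gamma=o(1)$ is chosen below.
- $Z=\{x_d\le1/8\}\cup\{x_d>7/8\}$ is noise-free. Its two slabs carry the remaining mass uniformly, split so that $\mathbb P(\widetilde Y=1)=1/2$.

For large $N$, the density is at most $4$. Also $\Phi(t)=0$ for $t\le\gamma$, $\Phi(t)=\gamma^\alpha$ for $\gamma<t\le1/2$, and $\Phi(1)=o(1)$. So the problem lies in $\mathcal P(s,\bar\Phi)$.

Take $T(x)$ symmetric. The noisy labels are balanced, so the interval for $\beta$ in Cheng et al. has no upper endpoint. All flip probabilities are below $1/2$, so its lower endpoint is at most $1$.

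Define the *gain* of $b$ as the number of noisy labels matched by $h_b$ minus the number matched by $y$. The gain from $Z$ is never positive.

**A boundary with large gain.** Call a cell of $B$ *lucky* if it contains exactly one example and that example is corrupted. The expected number of lucky cells is at least $2c_1V$ for a constant $c_1>0$. Resampling one example changes this number by at most $2$, and only if the old or new example is in $B$. By the Efron–Stein inequality, its variance is $O(V)$. So there are at least $c_1V$ lucky cells with probability tending to one.

Choose $\gamma$ so that $N\gamma^{1+\alpha}=c_1V/4$. Then $\varepsilon=\Theta(N^{-\alpha/((1+\alpha)(1+r))})$.

Let $\omega$ select the lucky cells. The boundary $b_\omega$ gains at least $c_1V$ on $B$ and zero on $Z$. It mislabels all of $H$, at a cost with mean $N\varepsilon\gamma=c_1V/4$ and variance at most $N$. Its total gain is thus at least $c_1V/2$ with probability tending to one.

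**No boundary gains much on $H$.** The gain on $H$ is $\sum_n\psi_b(x_n,\tilde y_n)$, where
$$\psi_b(x,\tilde y)=\mathbb 1(x\in H,\ x_d\le b(x'))\,\big[\mathbb 1(\tilde y=1)-\mathbb 1(\tilde y=2)\big].$$
Since $\mathbb E\psi_b\le0$, it suffices to bound the centered sum. Let $b_0=0$, and for $1\le j\le J$ let $b_j$ be the point nearest to $b$ in a sup-norm $2^{-j}$-net.

There are $\exp(O(2^{jr}))$ possible increments $\psi_{b_j}-\psi_{b_{j-1}}$. Each is bounded by $1$ and supported on mass $O(\varepsilon2^{-j})$. By Bernstein's inequality and a union bound, the expected maximum of their centered sums is
$$O\big(\sqrt{N\varepsilon\,2^{j(r-1)}}+2^{jr}\big).$$
The remainder $|\psi_b-\psi_{b_J}|$ is at most the indicator of $\{x\in H:|x_d-b_J(x')|\le2^{-J}\}$. By the same inequalities, its expected maximal contribution is $O(N\varepsilon2^{-J}+2^{Jr})$.

Take $2^J=\Theta((N\varepsilon)^{1/(1+r)})$ and sum over $j$. As $r>1$, the expected supremum of the gain on $H$ is $O((N\varepsilon)^{r/(1+r)})=o(V)$. This supremum is nonnegative, so it is $o(V)$ in probability.

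**The iterates.** Up to a positive affine transformation, the regularized loss of a confident prediction $j$ is $\mathbb 1(j\ne\tilde y)+\beta\hat\pi_j$. Here $|\hat\pi_1-\hat\pi_2|=O_P(N^{-1/2})$. The regularizer therefore changes any comparison of total losses by $O_P(\sqrt N)=o_P(V)$.

With probability tending to one, the first iterate thus has gain at least $c_1V/3$, and hence positive gain on $B$. In particular, it fits some corrupted example in $B$. The case $\beta=0$ is 0–1 ERM.

For a confident classifier, the sieve retains exactly the examples that it fits. Once $\beta|\hat\pi_1-\hat\pi_2|<1$, the loss of each example is uniquely minimized by its noisy label. The current iterate attains these minima on all retained examples, so the next iterate must also fit all of them. By induction, every iterate fits the corrupted example found above.

The boundary of every iterate thus exceeds $1/2$ somewhere on $I$, so it exceeds $3/8$ throughout $I$. It mislabels all of $H$ and has clean error at least $\varepsilon$. ∎

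### B.6 Proof for Theorem 5

**(a)** Put $\gamma=N^{-1/(2+\alpha+\alpha r)}$ and $u=\gamma^\alpha$. The learner knows $\gamma(x)=1-2T_{12}(x)$. Wherever $\gamma(x)>\gamma$, it replaces the label by a fair coin with probability $1-\gamma/\gamma(x)$. The new gap is $\min\{\gamma(x),\gamma\}$.

Use a $u$-cover as the dictionary. For the modified noise, some member has $R(g)\le\gamma u$, and $\Phi(\gamma)\le\gamma^\alpha$ still holds. Theorem 2 gives error $O(u+\gamma^\alpha+u^{-r}/(N\gamma^2))=O(\gamma^\alpha)$.

**(b)** Write the labels as $\pm1$, and set
$$\gamma=N^{-\frac{1+1/k}{(1+\alpha)(1+r)}},\qquad\varepsilon=\gamma^\alpha,\qquad M=\big\lceil4(N\varepsilon)^{1+1/(2k)}\big\rceil.$$
Note that $N\varepsilon\to\infty$. Let $\mathcal D_X$ give mass $\varepsilon/M$ to each of $M$ atoms, and the remaining mass to one noise-free point with a fixed label. An atom with $\mathbb E[\widetilde Y\mid X]=\theta$ has clean label $\operatorname{sign}\theta$ and gap $|\theta|$.

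*Two priors.* The Vandermonde system
$$\sum_{i=1}^kw_i\,(i/k)^{2j-1}=-\gamma^{2j-1},\qquad j=1,\dots,k,$$
has a solution with $\sum_i|w_i|\le\lambda:=C_k\gamma$, where $C_k$ depends only on $k$. Let $\nu_+$ be the probability measure proportional to mass $1$ at $\gamma$ plus mass $|w_i|$ at each point $\operatorname{sign}(w_i)\,i/k$. Let $\nu_-$ be its reflection.

The odd moments of $\nu_+$ vanish through order $2k-1$. Hence $\nu_+$ and $\nu_-$ have the same moments through order $2k$. Also $\nu_+(\theta<0)\le\lambda$. For large $N$, both measures are supported on $|\theta|\ge\gamma$, so $\Phi(t)\le t^\alpha$ for every choice of atom parameters from their supports.

*The class.* Let $\mathcal H$ contain the labelings that differ from a constant on at most $16\lambda M$ atoms. For $16\lambda\varepsilon\le u\le1$, two centers cover $\mathcal H$, and $\ln2\le u^{-r}$. For smaller $u$ and large $N$,
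$$\ln|\mathcal H|\le\ln2+16\lambda M\ln(M+1)=O\big(1+\gamma\varepsilon N^{1+1/(2k)}\ln N\big)\le(16\lambda\varepsilon)^{-r}\le u^{-r}.$$
Here we used $(\gamma\varepsilon)^{-r}=\gamma\varepsilon N^{1+1/k}$.

*Indistinguishability.* Draw a uniform sign $\sigma$, and draw the atom parameters independently from $\nu_\sigma$. If an atom is sampled at most $2k$ times, the probability of its label sequence is a polynomial in $\theta$ of degree at most $2k$. Its average is therefore the same for both signs. Some atom is sampled more often with probability at most $M(N\varepsilon/M)^{2k+1}\le1/16$. So no procedure recovers $\sigma$ with probability above $17/32$.

By Markov's inequality, with probability at least $15/16$ at most $16\lambda M$ atoms have clean label $-\sigma$. On this event $y\in\mathcal H$. For large $N$ we have $16\lambda\le1/4$, so on this event a classifier with error below $\varepsilon/4$ reveals $\sigma$ through its average prediction on the atoms.

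Hence, with probability at least $15/16-17/32>1/4$, we have both $y\in\mathcal H$ and error at least $\varepsilon/4$. Averaging over the prior yields a fixed admissible problem with the claimed property. ∎

## C Other Justifications

### C.1 The Interval for $\beta$ Can Be Empty

Take three feature values with probabilities $0.65$, $0.10$, $0.25$ and clean labels $1,2,1$. Flip only the third, with probability $0.4$. Assumptions 1 and 2 hold, and the noisy labels have distribution $(0.8,0.2)$. Theorem 4 of Cheng et al. (2021) requires both $\beta\ge0.4/0.2=2$ and $\beta\le0.2/0.6=1/3$. Our Theorem 1 applies with $\gamma=0.2$ and Term-2 equal to zero.

### C.2 The Coefficient of Term-1 Cannot Be Below One

Split $N$ distinct features into $J\ge2$ equal blocks. Let $g_j$ abstain on block $j$ and predict $1$ elsewhere. Fix $\gamma\in(0,1)$ and choose $j$ uniformly.

Outside block $j$, use clean label $1$ with gap $\gamma$. Inside it, choose independently for each point either clean label $1$ with no noise, with probability $2\gamma/(1+\gamma)$, or clean label $2$ with gap $\gamma$.

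Given $j$, the noisy labels are independent and each equals $1$ with probability $(1+\gamma)/2$. They are thus independent of $j$, and each clean label is $2$ with posterior probability at most $1/J\le1/2$. Predicting $1$ everywhere is therefore optimal, and its expected error is
$$\frac{1-\gamma}{1+\gamma}\cdot\frac1J=\frac{1-\gamma}{1+\gamma}\,a_N(g_j).$$
For $g=g_j$, Term-2 is zero, and Term-3 vanishes as $N\to\infty$ with $\delta=1/N$. Letting $\gamma\to0$ shows that no method satisfies (3) with $1+\eta$ replaced by a constant below $1$. ∎
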